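# Identifying Symmetric Graph Filters from a Single Non-stationary Diffusion Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inferring an undirected network from diffused non-stationary signals requires identifying a symmetric graph filter $H$ from the input covariance $C$ and the output covariance $HCH$. This equation generically has $2^N$ solutions on $N$ nodes, so existing methods need several diffusion processes or prior knowledge of the filter. We prove that one process is enough when $C$ has random eigenvectors and a regular spectral density. With probability tending to one, any well-conditioned symmetric filter is recovered exactly, up to a global sign, in polynomial time. Nothing is assumed about its sparsity, its eigenvectors or the signs of its eigenvalues. Any fixed relative accuracy is attained from $O(N)$ output signals, which is the optimal order, and this holds even for singular filters of linear stable rank. For unweighted graphs of bounded degree and unknown filters of bounded order, $O(N)$ signals yield a matrix that is exactly a polynomial in the unknown shift operator. The proofs rest on an observable linear map that has nearly rank two and whose range reveals the missing signs.

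## I. Introduction

Let $\mathcal G$ be an unknown undirected graph on $N$ nodes, and let $S$ be its symmetric graph-shift operator, for example the adjacency matrix or the Laplacian. A linear diffusion on $\mathcal G$ turns a zero-mean input $x$ into the output

$$y=Hx,\qquad H=\sum_{l=0}^{L-1}h_lS^l. \tag{1}$$

The graph filter $H$ is symmetric and is diagonalized by the eigenvectors of $S$. Shafipour, Segarra, Marques and Mateos [1] proposed to infer $\mathcal G$ by first identifying $H$ and then using its eigenvectors as spectral templates [2]. When the inputs are unobserved and only their covariance $C$ is known, the first step amounts to solving

$$C_y=HCH. \tag{2}$$

Equation (2) generically has $2^N$ symmetric solutions. For this reason, an indefinite filter is regarded in [1], and again in [3], as non-identifiable from one process. The usual remedy is to observe the same network under several different input covariances.

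We show that this remedy is unnecessary for large networks with randomly oriented inputs. All $2^N$ solutions fit the data exactly. However, the true filter does not depend on $C$, whereas the spurious ones are built from it. That dependence can be detected from the single pair $(C,C_y)$, accurately enough to determine all $N$ signs up to a global flip.

**Relation to prior work.** In [1], identifiability is studied for two processes with common input eigenvectors, and projected gradient and semidefinite relaxation algorithms are proposed. Directed graphs are treated in [3] and [4], also using several processes.

Existing single-process methods remove the ambiguity by restricting the filter. Positive definiteness selects one solution [1], and adding sparsity and incoherence leads to logarithmic sample bounds [5]. For a known filter response, signs can be sought through constraints on the entries of the shift [6]. In particular, Han, Rajan and Leus [7] exploit the zero diagonal of a structural equation model and solve a mixed-integer program. Theorems 1 and 2 below use none of these restrictions.

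The assumption that an input covariance is randomly oriented relative to a linear mechanism comes from the trace method of Janzing, Hoyer and Schölkopf [8], which is linked to free probability in [9]. There, the mechanism is estimated from paired samples and the assumption decides the causal direction. Here there are no paired samples, and the assumption identifies the mechanism itself.

Several of our tools are borrowed. The change-of-variables argument is in the tradition of Schwinger–Dyson equations (see, e.g., [10]), and eigenvector overlaps for products of random matrices were studied in [11]. The passage from projections to an operator norm resembles the converse expander mixing lemma [12]. Our iterative rounding is modeled on expander decoding [13]. To our knowledge, the identity in Proposition 2 and its consequences are new.

**Paper outline.** Section II gives the model and Section III states the identification results. Section IV constructs the estimators, and Section V concludes. The longer proofs are in the Appendix.

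**Notation.** The space of real symmetric $N\times N$ matrices is $\mathcal H_N$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\tau=N^{-1}\operatorname{tr}$ and $X\circ Y=(XY+YX)/2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For linear maps on $\mathcal H_N$, $\|\cdot\|_{F\to F}$ is the norm induced by $\|\cdot\|_F$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the parameters $\rho$ and $\alpha$ introduced below.

## II. Problem Statement

We are given $C$ and a positive semidefinite estimate $\hat C_y$ of $C_y$, such as the sample covariance of $P$ independent outputs. The estimate is *$\delta$-accurate* if $\|\hat C_y-C_y\|\le\delta$. The goal is to recover $H$ up to a global sign, which (2) cannot determine.

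### A. The sign ambiguity

Following [1], define

$$K=C^{1/2}HC^{1/2},\qquad \Sigma=C^{1/2}C_yC^{1/2}=K^2. \tag{3}$$

Suppose that $\Sigma$ has distinct positive eigenvalues $\sigma_i^2$, with $\sigma_i>0$ and eigenvectors $v_i$. Then $K=\sum_ik_iv_iv_i^T$ with $k_i=\pm\sigma_i$, and every choice of signs solves (2).

### B. Random input covariances

We consider sequences of problems indexed by $N$ under the following conditions.

**A-1)** $C=U\operatorname{diag}(\lambda)U^T$, where $U$ is Haar distributed on the orthogonal group and independent of $\lambda$.

**A-2)** The empirical distribution of $\lambda$ converges to a density $\rho$ that is Hölder continuous on $\mathbb R$ and has support $[a,b]\subset(0,\infty)$. Moreover, $\min_i\lambda_i\to a$ and $\max_i\lambda_i\to b$. If $\lambda$ is random, these limits hold in probability.

**A-3)** $H\in\mathcal H_N$ is deterministic, $\|H\|\le1$, and $\|H\|_F^2\ge\alpha N$ for a fixed $\alpha>0$.

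Condition A-1) is how input eigenvectors are drawn in several experiments of [1]. Conditions A-1) and A-2) both hold for the sample covariance of $T$ white Gaussian vectors when $N/T$ converges to a number in $(0,1)$. The estimators may use $\rho$ and $\alpha$.

In A-3), the bound $\|H\|\le1$ fixes the units, and the second bound excludes filters of nearly low rank. After scaling, A-3) holds for every well-conditioned filter. It also holds, with $\alpha=1/(1+d^2)$, for every nonzero first-order adjacency filter on an unweighted graph with degrees between $1$ and $d$.

The sequence of filters is arbitrary, so all failure probabilities below vanish uniformly over the admissible $H$. In particular, random filters independent of $C$ are covered.

## III. Quadratic Graph Filter Identification from One Process

### A. Exact covariances

**Theorem 1.** *Fix $\kappa\ge1$. Assume A-1) and A-2), and let $H\in\mathcal H_N$ be deterministic with $\|H\|\le1$ and $\|H^{-1}\|\le\kappa$. Suppose that the entries of $\lambda$ are distinct. There is a polynomial-time estimator, depending only on $\rho$ and $\kappa$, that w.h.p. maps $(C,C_y)$ exactly to $H$ or $-H$.*

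**Proof:** See Appendix D. ∎

There is no conflict with the count of solutions. For a given $C$, the estimator fails on all but one pair of the $2^N$ filters that share an output covariance. The theorem says that any filter fixed before $C$ is drawn belongs w.h.p. to the pair that is returned.

For an extreme example, let $H$ be any symmetric orthogonal matrix. A white input gives $C_y=I$ and reveals nothing further about $H$. An input satisfying A-1) and A-2), with distinct eigenvalues, determines $\pm H$ however narrow the fixed interval $[a,b]$ is.

### B. Sample covariances

Adjacent eigenvalues of $\Sigma$ are typically $O(1/N)$ apart, so estimation error of constant size destroys the individual vectors $v_i$. Recovery nevertheless tolerates such error.

**Theorem 2.** *Assume A-1)–A-3). For every $\epsilon>0$ there are $\delta=\delta(\rho,\alpha,\epsilon)>0$ and a polynomial-time estimator $\hat H$ such that, w.h.p., for all $\delta$-accurate $\hat C_y$,*

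$$\min_\pm\|\hat H\pm H\|_F\le\epsilon\|H\|_F. \tag{4}$$

**Proof:** Apply Proposition 3a) below with accuracy $\epsilon\sqrt\alpha$. ∎

**Corollary 1.** *For Gaussian inputs, (4) holds w.h.p. with $P\ge\max\{1,(16b/\delta)^2\}N$ output signals.*

**Proof:** For $P\ge N$, the singular values of an $N\times P$ standard Gaussian matrix lie in $[\sqrt P-2\sqrt N,\sqrt P+2\sqrt N]$ w.h.p. [14, Cor. 5.35]. Hence $\|\hat C_y-C_y\|\le8\|C_y\|\sqrt{N/P}\le16b\sqrt{N/P}$ w.h.p. ∎

The linear sample size cannot be improved, and symmetry cannot be dropped.

**Proposition 1.** *Assume A-1) and A-2). There is $c_0=c_0(\rho)>0$ such that the following hold for all large $N$ and every estimator.*

*a) With $P\le c_0N$ Gaussian signals, there is a filter satisfying A-3) with $\alpha=1/16$ for which (4) with $\epsilon=1/20$ fails with probability at least $1/2$.*

*b) Given $C$ and $HCH^T$ exactly, there is an orthogonal $H$, not necessarily symmetric, for which $\min_\pm\|\hat H\pm H\|_F\ge\|H\|_F/2$ with probability at least $1/2$.*

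**Proof:** See Appendix F. ∎

### C. Exact spectral templates from finitely many signals

For unweighted graphs of bounded degree, the effect of sampling on the eigenvectors can be removed entirely.

**Theorem 3.** *Assume A-1)–A-3), and fix integers $d,L\ge1$. Suppose that $S$ has integer entries, that $\|S\|\le d$, and that $H$ has the form (1) with unknown real coefficients. For every $\epsilon_0>0$ there are $\delta>0$ and a polynomial-time estimator $\hat H$, both depending only on $(\rho,\alpha,d,L,\epsilon_0)$, such that, w.h.p., for all $\delta$-accurate $\hat C_y$,*

$$\hat H\in\operatorname{span}\{I,S,\ldots,S^{L-1}\},\qquad \min_\pm\|\hat H\pm H\|\le\epsilon_0 .$$

**Proof:** See Appendix E. ∎

As in Corollary 1, $O(N)$ Gaussian signals suffice. Every eigenvector of $S$ is then exactly an eigenvector of $\hat H$. The eigenspaces coincide unless the recovered polynomial takes the same value at two distinct eigenvalues of $S$. If $S$ is an adjacency matrix, $L=2$ and $\epsilon_0<|h_1|$, the off-diagonal support of $\hat H$ is exactly the edge set.

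**Remark 1 (Arbitrary nominal covariances).** Let $C_0$ be known, deterministic and positive definite, with $\|C_0\|=1$ and bounded condition number. Suppose that the input covariance is $C_0^{1/2}CC_0^{1/2}$. Then $C_0^{1/2}C_yC_0^{1/2}=H'CH'$, where $H'=C_0^{1/2}HC_0^{1/2}$. Theorem 1 applies to $H'$. The conclusions of Proposition 3, from which Theorems 2 and 3 follow, pass from $H'$ to $H$ with modified constants. All three theorems therefore hold after a random perturbation, of arbitrarily small fixed size, of any well-conditioned nominal covariance.

## IV. Algorithms

### A. A rank-two identity

Define

$$V(x)=2\int\log|x-y|\,\rho(y)\,dy+\operatorname{dist}(x,[a,b])^2,\qquad \xi(x)=xV'(x). \tag{5}$$

The Hilbert transform of a compactly supported Hölder function is continuous. Hence $V$ is continuously differentiable and $\xi$ is continuous. Put

$$\Xi=\xi(C),\qquad \Gamma=\Xi\Sigma-\Sigma\Xi,\qquad J=K\circ C,$$

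and consider two linear maps on $\mathcal H_N$:

$$\mathcal TY=\tfrac12(\Gamma YC-CY\Gamma)-\tau(\Sigma Y)\,C+\tau(CY)\,\Sigma, \tag{6}$$

$$\mathcal T_0Y=\tau(KY)\,J-\tau(JY)\,K. \tag{7}$$

The map $\mathcal T$ is observable. The map $\mathcal T_0$ has rank at most two and depends on the unknown signs. Our main technical result is that these maps nearly agree on matrices that nearly commute with $\Sigma$.

To see why this helps, work in the basis $\{v_i\}$ and take $X=v_iv_i^T$ and $Y=v_jv_j^T$. Then

$$N\langle X,\mathcal TY\rangle=N(\sigma_j^2-\sigma_i^2)\Xi_{ij}C_{ij}-\sigma_j^2C_{ii}+\sigma_i^2C_{jj},$$

$$N\langle X,\mathcal T_0Y\rangle=k_ik_j(C_{ii}-C_{jj}).$$

Each pair of eigenvectors thus supplies a noisy measurement of a product of two signs.

For stability, we replace individual eigenvectors by overlapping spectral windows. Given an integer $m\ge1$, let $f_j(x)=\cos(\frac\pi2(m^2x-j))$ when $|m^2x-j|\le1$, and $f_j(x)=0$ otherwise. Define

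$$\Pi X=\sum_{j>m}f_j(\Sigma)Xf_j(\Sigma). \tag{8}$$

The function $\chi=\sum_{j>m}f_j^2$ takes values in $[0,1]$ and equals one on $[2/m,\infty)$. Consequently, $\Pi$ is self-adjoint and is a contraction in both the spectral and Frobenius norms. Also,

$$\Pi K=\chi(\Sigma)K,\qquad\|\Pi K-K\|\le\sqrt{2/m}. \tag{9}$$

**Proposition 2.** *Assume A-1)–A-3). For every $\epsilon>0$ there is $m_0=m_0(\rho,\epsilon)$ with the following property. For each fixed $m\ge m_0$ and each fixed continuous $\varphi:\mathbb R\to[-1,1]$, w.h.p.:*

*a) $\|\Pi(\mathcal T-\mathcal T_0)\Pi\|_{F\to F}\le\epsilon$;*

*b) $\|\Pi(\mathcal T-\mathcal T_0)\varphi(K)\|\le\epsilon$.*

**Proof:** See Appendix B. ∎

### B. Spectral estimator

It remains to separate $K$ from the second direction in the range of $\mathcal T_0$. For $s>0$, let

$$G_s=(\Sigma+sI)^{-1}-\frac{\tau(\Sigma(\Sigma+sI)^{-1})}{\tau(\Sigma)}I,\qquad \gamma_s=-\tau(\Sigma G_sC). \tag{10}$$

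By construction $\tau(\Sigma G_s)=0$, so $\mathcal T_0(G_sK)=\gamma_sK$. Algorithm 1 extracts this eigenvector. The integer $n_0=n_0(\rho,\alpha)$ is supplied by Lemma 4 in Appendix C.

> **Algorithm 1: Spectral graph filter identification**
>
> 1. **Input:** $C$, $\hat C_y$ and $m$. Use $C^{1/2}\hat C_yC^{1/2}$ in place of $\Sigma$ throughout.
> 2. Choose $s\in\{1,1/2,\ldots,1/n_0\}$ to maximize $\gamma_s$.
> 3. Define $\mathcal MX=\Pi\mathcal T\Pi(G_s\circ X)$ and $\mathcal P=(\mathcal M^2+\gamma_s\mathcal M)/(2\gamma_s^2)$.
> 4. Compute a leading left singular vector $Z\in\mathcal H_N$ of $\mathcal P$, scaled so that $\|Z\|_F^2=\operatorname{tr}\Sigma$.
> 5. **Return** $H_0=C^{-1/2}ZC^{-1/2}$ and the map $\mathcal RX=C^{-1/2}\mathcal P(C^{1/2}XC^{1/2})C^{-1/2}$.

**Proposition 3.** *Assume A-1)–A-3). There is $c_1=c_1(\rho,\alpha)\ge1$ such that, for every $\epsilon\in(0,1)$, one can choose $m$ and $\delta>0$, depending only on $(\rho,\alpha,\epsilon)$, with the following property. W.h.p., for all $\delta$-accurate $\hat C_y$ and all $X\in\mathcal H_N$:*

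*a) $\min_\pm\|H_0\pm H\|_F\le\epsilon\sqrt N$;*

*b) $\|\mathcal RH-H\|\le\epsilon$ and $\|\mathcal RX\|\le c_1\|X\|$;*

*c) $\mathcal RX=\ell(X)H+\mathcal EX$, where $\ell$ and $\mathcal E$ are linear, $|\ell(X)|\le c_1\|X\|_F/\sqrt N$, and $\|\mathcal E\|_{F\to F}\le\epsilon$.*

**Proof:** See Appendix C. ∎

Parts b) and c) are unaffected by replacing $H$ with $-H$. When using the proposition, we therefore choose the sign of $H$ so that $\|H_0-H\|_F\le\epsilon\sqrt N$.

### C. Iterative rounding

Exact recovery follows by alternating $\mathcal R$ with a rounding map $\mathcal Q:\mathcal H_N\to\mathcal H_N$.

> **Algorithm 2: Exact identification by rounding**
>
> 1. **Input:** $H_0$ and $\mathcal R$ from Algorithm 1, and a map $\mathcal Q$.
> 2. For $k=0,\ldots,\lceil\log_2N\rceil$, set $H_{k+1}=\mathcal Q(\mathcal RH_k)$.
> 3. **Return** the last iterate.

**Lemma 1.** *Suppose that the conclusions of Proposition 3 hold. Let $H^\sharp\in\mathcal H_N$ satisfy $\|H^\sharp-H\|\le\zeta$, and suppose that*

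$$\|\mathcal Q(H^\sharp+E+E')-H^\sharp\|_F\le\Lambda\|E'\|_F\quad\text{whenever }\|E\|\le\eta. \tag{11}$$

*If $\Lambda\epsilon\le1/2$ and $(2c_1+2)(\epsilon+\zeta)\le\eta\le1$, then Algorithm 2 returns $H^\sharp$.*

**Proof:** Let $\Delta_k=H_k-H^\sharp$, so that $\|\Delta_0\|_F\le(\epsilon+\zeta)\sqrt N\le\sqrt N$. We have

$$\mathcal RH_k=H^\sharp+\big[\mathcal RH^\sharp-H^\sharp+\ell(\Delta_k)H\big]+\mathcal E\Delta_k .$$

As long as $\|\Delta_k\|_F\le(\epsilon+\zeta)\sqrt N$, the bracket has spectral norm at most $\epsilon+(c_1+1)\zeta+c_1(\epsilon+\zeta)\le\eta-\epsilon$. Then (11) gives $\|\Delta_{k+1}\|_F\le\|\Delta_k\|_F/2$.

At $k=\lceil\log_2N\rceil$ we thus have $\|\Delta_k\|_F\le1$, and hence $\|\mathcal RH_k-H^\sharp\|\le\eta$. Applying (11) with $E'=0$ gives $H_{k+1}=H^\sharp$. ∎

**Remark 2 (Complexity).** We count real arithmetic operations and charge $O(N^3)$ for an eigendecomposition. For fixed $m$, applying $\mathcal P$ or its adjoint costs $O(N^3)$. The map $\mathcal P$ is close to rank one, so $O(\log N)$ power iterations from a Gaussian start approximate $Z$ to vanishing relative error w.h.p. Each of our estimators can therefore be implemented in $O(N^3\log N)$ operations.

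## V. Concluding Summary

One randomly oriented non-stationary process identifies a symmetric graph filter, even though its covariance equation has exponentially many solutions. Identification takes polynomial time and is exact for well-conditioned filters given exact covariances. It is stable with an order-optimal number of signals. On unweighted graphs of bounded degree, it also gives an exact polynomial in the shift from finitely many signals.

The guarantees are asymptotic. We have neither computed the constants nor tested the estimators numerically, and the optimal dependence of $P$ on $\epsilon$ remains open. Condition A-2) excludes spectral densities with jumps, including the half-normal law simulated in [1]. The lower bound in Proposition 1 concerns unstructured filters, so fewer signals may suffice in Theorem 3. Whether exact templates determine $S$ for a higher-order filter is the separate question studied in [2].

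## Appendix

### A. Standard facts and conventions

Let $\mathcal I=[a/2,2b]$. We work on the event that the spectrum of $C$ lies in $\mathcal I$, which holds w.h.p. On it, $\|K\|\le2b$ and $\tau(\Sigma)\ge a^2\alpha/4$.

By passing to subsequences, we may assume that the empirical spectral distribution of $H$ converges to a law $\nu$. No constant below depends on $\nu$. We use three published results.

**F1 (Log-gases [10, Thm. 1.1 and Prop. 2.1]).** Let $V$ be continuous on $\mathcal I$. Suppose that $V(x)-2\int\log|x-y|\rho(y)dy$ vanishes on $[a,b]$ and is positive elsewhere. Then a random vector on $\mathcal I^N$ with density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-NV(\lambda_i)/2}$$

satisfies the limits in A-2).

**F2 (Asymptotic freeness [15], [16]).** Normalized traces of polynomials in $(C,H)$ converge in probability to those of free self-adjoint elements $(\mathsf c,\mathsf h)$ of a tracial von Neumann algebra, with laws $\rho$ and $\nu$. By polynomial approximation, this extends to expressions involving continuous functions. We also write $\tau$ for the limiting trace.

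**F3 (Subordination [17, Thms. 3.1 and 3.6]).**

(i) For free self-adjoint $\mathsf u$ and $\mathsf v$, the Cauchy transform of $\mathsf u+\mathsf v$ is that of $\mathsf u$ composed with a self-map of the upper half-plane. Thus an upper bound on the density of $\mathsf u$ also holds for $\mathsf u+\mathsf v$.

(ii) Let $u_t(x)=x/(x+t)$, and let $\mathsf v\ge0$ be nonzero and free from $\mathsf c$. For each $t>0$ there is $w_t>0$ such that the conditional expectation of $u_t(\mathsf c^{1/2}\mathsf v\mathsf c^{1/2})$ given $\mathsf c$ equals $u_{w_t}(\mathsf c)$.

We also use the following *continuity principle*. By the Weierstrass theorem, a continuous function on a compact interval acts uniformly continuously on symmetric matrices in the spectral norm, with a modulus independent of $N$. For fixed $m$ and $s$, our maps are sums and compositions of boundedly many maps $X\mapsto AXB$ and $X\mapsto\tau(AX)B$. Each of these has induced spectral and Frobenius norms at most $\|A\|\|B\|$. Our maps therefore depend uniformly continuously on $(C,K,\Sigma)$ in both induced norms, uniformly in $N$, provided that their scalar denominators stay away from zero.

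### B. Proof of Proposition 2

The constants in this subsection depend only on $\rho$.

**Step 1: Reduction to a matrix density.** Sort $\lambda$ increasingly. Draw $\tilde\lambda$ independently from the log-gas in F1 with the potential (5), sort it, and put $\tilde C=U\operatorname{diag}(\tilde\lambda)U^T$.

The support of $\rho$ is an interval, so its quantile function is continuous. Both vectors therefore converge uniformly to the quantiles of $\rho$, and $\|C-\tilde C\|\to0$ in probability. By the continuity principle, it suffices to treat $\tilde C$.

By Weyl's integration formula, $\tilde C$ has density proportional to $\exp(-\frac N2\operatorname{tr}V(\tilde C))$ on the matrices with spectrum in $\mathcal I$. Let $R=\tilde C^{1/2}O$, where $O$ is an independent Haar orthogonal matrix. In these polar coordinates, Lebesgue measure on $\mathbb R^{N\times N}$ is proportional to $(\det\tilde C)^{-1/2}d\tilde C\,dO$. Hence $R$ has density

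$$p(R)\propto|\det R|\exp\Big(-\frac N2\operatorname{tr}V(R^TR)\Big)\,\mathbf 1\{\operatorname{spec}(R^TR)\subset\mathcal I\}. \tag{12}$$

The proposition is invariant under simultaneous orthogonal conjugation of $C$ and $K$. For the rest of this proof we may thus take

$$C=R^TR,\qquad K=R^THR .$$

Let $\Omega$ be the event $\operatorname{spec}(C)\subset[3a/4,3b/2]$, which holds w.h.p. Define $F(X,Y)=\langle X,(\mathcal T-\mathcal T_0)Y\rangle$. Directly from (6) and (7),

$$F(X,Y)=-F(Y,X),\qquad|F(X,Y)|\le c\|X\|_*\|Y\|. \tag{13}$$

**Step 2: A flow that preserves $K$.**

**Lemma 2.** *For every $\epsilon>0$ there is $\omega=\omega(\rho,\epsilon)>0$ such that, for large $N$ and almost every $K$,*

$$\mathbb P\big(\Omega\cap\{|F(X,Y)|>\epsilon r\}\,\big|\,K\big)\le2e^{-\omega Nr}$$

*for all integers $r\ge1$ and all $X,Y\in\mathcal H_N$ with $\|X\|,\|Y\|\le1$ and $\|X\|_*\le r$.*

**Proof:** First fix deterministic $X$ and $Y$. Define the antisymmetric matrices

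$$W=XCY-YCX,\qquad A=KW+WK,$$

and let $\phi_t$ be the local flow of the polynomial vector field $\dot R=RAK$. Along this flow,

$$\dot K=-KAK+KAK=0,\qquad\dot C=CAK-KAC,\qquad\tfrac d{dt}\log|\det R|=\operatorname{tr}(AK)=0 .$$

Since $CV'(C)=\Xi$, the exponent in (12) changes at the rate

$$\frac d{dt}\frac N2\operatorname{tr}V(C)=\frac N2\operatorname{tr}\big(A(K\Xi-\Xi K)\big)=-\frac N2\operatorname{tr}(W\Gamma)=N\operatorname{tr}(X\Gamma YC). \tag{14}$$

Next we compute the divergence of the vector field. A variation $\delta R=RE$ gives $\delta C=CE+E^TC$ and $\delta K=KE+E^TK$. The divergence is $N\operatorname{tr}(AK)$, which is zero, plus the trace of the following linear map on $\mathbb R^{N\times N}$:

$$E\mapsto A\,\delta K+(D_KA[\delta K])K+(D_CA[\delta C])K. \tag{15}$$

Recall that $E\mapsto B_1EB_2$ has trace $\operatorname{tr}B_1\operatorname{tr}B_2$, while $E\mapsto B_1E^TB_2$ has trace $\operatorname{tr}(B_1^TB_2)$.

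The first term of (15) has trace $N\operatorname{tr}(AK)+\operatorname{tr}(A^TK)=0$. The second term takes values of the form $A'K$ with $A'$ antisymmetric, and $\delta K=0$ when $E=A'K$. That map therefore squares to zero and has trace zero. The third term equals

$$KX\,\delta C\,YK+X\,\delta C\,Y\Sigma-KY\,\delta C\,XK-Y\,\delta C\,X\Sigma .$$

The part $E^TC$ of $\delta C$ contributes four single traces, each bounded by $c\|X\|_*\le cr$. The part $CE$ contributes

$$\operatorname{tr}(XJ)\operatorname{tr}(YK)+\operatorname{tr}(XC)\operatorname{tr}(Y\Sigma)-\operatorname{tr}(YJ)\operatorname{tr}(XK)-\operatorname{tr}(YC)\operatorname{tr}(X\Sigma).$$

Subtracting (14) from the divergence and using Liouville's formula gives

$$\frac d{dt}\log\big(p(\phi_tR)\det D\phi_t(R)\big)=-NF(X,Y)\big|_{\phi_tR}+O(r). \tag{16}$$

While the spectrum of $C$ lies in $\mathcal I$, we have $\|\dot C\|\le c$. A trajectory starting in $\Omega$ therefore exists and stays in the interior of this region for a time independent of $N$. Along it, $F$ changes by at most

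$$cr\big(\|C(t)-C(0)\|+\|\xi(C(t))-\xi(C(0))\|\big).$$

By the continuity principle, there is $t_1=t_1(\rho,\epsilon)>0$ such that this change is at most $\epsilon r/4$ for $|t|\le t_1$. For large $N$, the remainder in (16) is at most $N\epsilon r/4$. On $\Omega\cap\{F>\epsilon r\}$ it follows that

$$p(\phi_{-t_1}R)\det D\phi_{-t_1}(R)\ge e^{\omega Nr}p(R),\qquad\omega=t_1\epsilon/2 .$$

The flow is injective and preserves $K$. For every Borel set $\mathcal B$, a change of variables now yields

$$\mathbb P(\Omega,\ F>\epsilon r,\ K\in\mathcal B)\le e^{-\omega Nr}\,\mathbb P(K\in\mathcal B).$$

Replacing $X$ by $-X$ handles the other tail. For almost every $K$, the conditional bound thus holds for all $r$ and a countable dense set of admissible pairs $(X,Y)$. Since $F$ is continuous and the inequality defining the event is strict, Fatou's lemma extends the bound to all admissible pairs. ∎

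In particular, $X$ and $Y$ may depend on $K$.

**Step 3: The windows are thin.** Let $\mathcal W_j$ be the range of $f_j(\Sigma)$ for $j>m$. At most $n_w=\lceil4b^2m^2\rceil+1$ of these spaces are nonzero.

**Lemma 3.** *For each fixed $m$, w.h.p. $\max_j\dim\mathcal W_j\le cN/m$.*

**Proof:** An eigenvalue $k$ of $K$ with $f_j(k^2)\ne0$ satisfies $|k/\mu-1|\le1/m$ for one of the two values $\mu=\pm\sqrt j/m$. Fix $\mu$, let $v$ lie in the corresponding spectral subspace of $K$, and put $u=Rv$. Since $RR^T=\tilde C$,

$$\|(H/\mu-\tilde C^{-1})u\|=\|R^{-T}(K/\mu-I)v\|\le\frac2{am}\|u\| .$$

By the min-max principle, the dimension of this subspace is at most the number of eigenvalues of $\tilde C^{-1}-H/\mu$ in $[-2/(am),2/(am)]$. By F2 and F3(i), the limiting spectral density of that matrix is at most $b^2\|\rho\|_\infty$. There are finitely many values of $\mu$, so the claim follows. ∎

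**Step 4: Uniform bounds on projections.** Fix $\epsilon\in(0,1)$, and condition on a value of $K$ for which every window has dimension at most $\theta N$, where $\theta=c/m$.

Windows whose indices have the same parity are mutually orthogonal. Call an orthogonal projection *local* if its range is a direct sum of subspaces of windows of a single parity. A local projection of rank at most $r$ is specified by a parity, a list of at most $n_w$ ranks, and orthonormal frames with at most $\theta Nr$ coordinates in total.

Any subset of the unit ball of an $n$-dimensional normed space has an $\epsilon$-net consisting of at most $(3/\epsilon)^n$ of its own points. Apply this to the frames, using the largest spectral norm of the blocks. We obtain a set of at most

$$2(N+1)^{n_w}(3/\epsilon)^{\theta Nr}$$

local projections. Every local projection of rank at most $r$ lies within $2\epsilon$ in spectral norm of a member of this set with the same rank.

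Choose $m$ so large that $2\theta\log(3/\epsilon)\le\omega/2$. Apply Lemma 2 to all pairs from this set, for each $r\le N$. The conditional probability that $\Omega$ holds and some pair fails is at most

$$\sum_{r\ge1}8(N+1)^{2n_w}e^{-\omega Nr/2}\longrightarrow0 .$$

Using (13) to pass from the nets to all local projections, we find that w.h.p. $|F(X,Y)|\le c\epsilon\max(r,r')$ for all local projections $X,Y$ of ranks $r,r'$. By (13), we also have $|F(X,Y)|\le c\min(r,r')$. A weighted geometric mean of the two bounds gives

$$|F(X,Y)|\le c\,\epsilon^{1/4}\max(r,r')^{1/4}\min(r,r')^{3/4}. \tag{17}$$

The same union bound, with $r=1$ and the single matrix $Y=\varphi(K)$, shows that w.h.p. $|F(uu^T,\varphi(K))|\le c\epsilon$ for every unit vector $u$ in every window. Splitting (8) by parity gives, for any $B\in\mathcal H_N$,

$$\|\Pi B\|\le2\max_j\ \sup_{u\in\mathcal W_j,\ \|u\|=1}|u^TBu| .$$

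This proves b) with $c\epsilon$ in place of $\epsilon$.

**Step 5: From projections to all matrices.** Let $X\succeq0$ be a sum of blocks supported on windows of one parity. Write $X=\sum_ix_iu_iu_i^T$, where $x_1\ge x_2\ge\cdots$ and each $u_i$ lies in a window.

Let $X_k$ be the part of this sum with $2^k\le i<2^{k+1}$. Then $X_k$ equals $x_{2^k}$ times a convex combination of local projections of rank at most $2^k$. Monotonicity of the $x_i$ also gives $\sum_k2^kx_{2^k}^2\le2\|X\|_F^2$.

Decompose a second such matrix $Y$ in the same way. By (17) and Young's convolution inequality,

$$|F(X,Y)|\le c\epsilon^{1/4}\sum_{k,l}2^{-|k-l|/4}\big(2^{k/2}x_{2^k}\big)\big(2^{l/2}y_{2^l}\big)\le c\epsilon^{1/4}\|X\|_F\|Y\|_F .$$

For arbitrary $X\in\mathcal H_N$, split $\Pi X$ by parity and then into positive and negative parts. This gives four matrices of the above kind, each of Frobenius norm at most $\|X\|_F$. Hence

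$$|F(\Pi X,\Pi Y)|\le c\epsilon^{1/4}\|X\|_F\|Y\|_F\qquad\text{for all }X,Y\in\mathcal H_N.$$

Since $\epsilon$ was arbitrary, both a) and b) follow. ∎

### C. Proof of Proposition 3

We first show that the eigenvalue $\gamma_s$ can be kept away from zero, whatever the spectrum of $H$.

**Lemma 4.** *There are $n_0$ and $\gamma_*>0$, depending only on $(\rho,\alpha)$, such that w.h.p. $\max_{n\le n_0}\gamma_{1/n}\ge3\gamma_*$.*

**Proof:** Let $\mathsf k=\mathsf c^{1/2}\mathsf h\mathsf c^{1/2}$ and $\rho_i=\int x^i\rho(x)dx$. By F2, $\gamma_s$ converges in probability to

$$\gamma_s(\nu)=\beta\,\tau(u_s(\mathsf k^2))-\tau(u_s(\mathsf k^2)\mathsf c),\qquad\beta=\frac{\tau(\mathsf k^2\mathsf c)}{\tau(\mathsf k^2)} .$$

Write $\bar h$ and $v$ for the mean and variance of $\nu$. Freeness gives

$$\tau(\mathsf k^2)=\rho_1^2v+\rho_2\bar h^2,\qquad\tau(\mathsf k^2\mathsf c)=\rho_1\rho_2v+\rho_3\bar h^2 .$$

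Since $\rho_1\rho_3\ge\rho_2^2$, we have $\beta\ge\rho_2/\rho_1$.

As $s\downarrow0$, $u_s(\mathsf k^2)$ increases to the range projection $\mathsf p\ne0$ of $\mathsf k$. The element $\mathsf c^{1/2}\mathsf h^2\mathsf c^{1/2}$ has the same kernel as $\mathsf k$, and thus the same range projection.

Apply F3(ii) with $\mathsf v=\mathsf h^2$ and let $t\downarrow0$. The function $w\mapsto\tau(u_w(\mathsf c))$ decreases strictly and continuously from one to zero on $[0,\infty)$, and $\tau(u_{w_t}(\mathsf c))\to\tau(\mathsf p)>0$. Hence $w_t$ converges to some $w\in[0,\infty)$, and

$$\tau(\mathsf p)=\int\frac{x\,\rho(x)}{x+w}dx,\qquad\tau(\mathsf p\mathsf c)=\int\frac{x^2\rho(x)}{x+w}dx .$$

It follows that

$$\lim_{s\downarrow0}\gamma_s(\nu)\ge\frac{\rho_2}{\rho_1}\tau(\mathsf p)-\tau(\mathsf p\mathsf c)=\frac1{2\rho_1}\iint\frac{xy(x-y)^2}{(x+w)(y+w)}\rho(x)\rho(y)\,dx\,dy>0 .$$

The laws on $[-1,1]$ with second moment at least $\alpha$ form a weakly compact set. For fixed $s$, the function $\gamma_s(\nu)$ is continuous on this set. Indeed, $u_s$ is a uniform limit of polynomials, and mixed moments of free variables are polynomials in their individual moments.

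The open sets $\{\nu:\gamma_{1/n}(\nu)>0\}$ cover the compact set, so those with $n\le n_0$ do for some $n_0$. Define $4\gamma_*$ to be the minimum over $\nu$ of the positive continuous function $\max_{n\le n_0}\gamma_{1/n}(\nu)$. ∎

Consider exact data first. Let $\epsilon'>0$ be small, and take $m\ge\max\{m_0(\rho,\epsilon'),\epsilon'^{-2}\}$. The following estimates hold w.h.p., simultaneously for all $s\in\{1,\ldots,1/n_0\}$ with $\gamma_s\ge\gamma_*$. Their constants do not depend on $\epsilon'$ or $m$. Note that $\|G_s\|\le c$.

Put $J'=\Pi J$ and define

$$\mathcal T_1Y=\tau(KY)J'-\tau(J'Y)K,\qquad\mathcal M_1X=\mathcal T_1(G_s\circ X),\qquad\gamma'=-\tau(J'G_sK).$$

Since $\Pi$ is self-adjoint, $\Pi\mathcal T_0\Pi$ is obtained from $\mathcal T_1$ by replacing $K$ with $\Pi K$. By (9), these two maps differ by at most $c\epsilon'$ in both induced norms. Similarly, $\gamma'=-\tau(JG_s\Pi K)$ and $\gamma_s=-\tau(JG_sK)$, so $|\gamma'-\gamma_s|\le c\epsilon'$. Proposition 2a) gives $\|\mathcal M-\mathcal M_1\|_{F\to F}\le c\epsilon'$.

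The range of $\mathcal M_1$ lies in $\operatorname{span}\{K,J'\}$. Using $\tau(\Sigma G_s)=0$, we compute

$$\mathcal M_1K=\gamma'K,\qquad\mathcal M_1J'\in-\gamma'J'+\mathbb RK .$$

Therefore $\mathcal P_1=(\mathcal M_1+\gamma')\mathcal M_1/(2\gamma'^2)$ has range $\mathbb RK$ and fixes $K$. Its induced Frobenius norm is at most $c$, and $\|K\|_F^2\ge a^2\alpha N/4$. Thus $\mathcal P_1X=\ell_1(X)K$ with $|\ell_1(X)|\le c\|X\|_F/\sqrt N$.

Next, $\Pi(G_sK)$ is a combination of $\chi(K^2)K$ and $\chi(K^2)K(K^2+sI)^{-1}$ with bounded coefficients. These are fixed continuous functions of $K$, bounded by $c$ on $[-2b,2b]$. Applying Proposition 2b) to them gives $\|\mathcal MK-\gamma_sK\|\le c\epsilon'$. Also $\|\mathcal MX\|\le c\|X\|$, because $\Pi$ is a contraction. Altogether,

$$\|\mathcal P-\mathcal P_1\|_{F\to F}\le c\epsilon',\qquad\|\mathcal PK-K\|\le c\epsilon',\qquad\|\mathcal PX\|\le c\|X\|. \tag{18}$$

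Now let $\hat C_y$ be $\delta$-accurate. This changes $\Sigma$ by at most $2b\delta$ in spectral norm. For small $\delta$, each $\gamma_s$ changes by at most $\gamma_*$. By Lemma 4, the value of $s$ selected from the noisy data therefore has exact coefficient $\gamma_s\ge\gamma_*$.

By the continuity principle, a sufficiently small $\delta\le\epsilon'$, chosen independently of $N$, changes $\mathcal P$ by at most $\epsilon'$ in both induced norms. Hence (18) holds for the computed $\mathcal P$, with the true $K$ and $\mathcal P_1$. Undoing the congruence by $C^{1/2}$ gives b) and c), with $c\epsilon'$ in place of $\epsilon$.

Since $\mathcal P_1K=K$, the largest singular value of $\mathcal P$ is at least $1-c\epsilon'$. By (18), the image under $\mathcal P$ of any unit vector is within $c\epsilon'$ of $\mathbb RK$. A leading unit left singular vector is therefore within $c\epsilon'$ of $\pm K/\|K\|_F$.

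The scaling in Algorithm 1 satisfies $\big|\|Z\|_F^2-\|K\|_F^2\big|\le2b\delta N$. It follows that $\min_\pm\|Z\pm K\|_F\le c\epsilon'\sqrt N$. Choosing $\epsilon'$ to be a small multiple of $\epsilon$ proves a), b) and c). ∎

### D. Proof of Theorem 1

Condition A-3) holds with $\alpha=\kappa^{-2}$. We first show that $\Sigma$ has distinct eigenvalues almost surely.

Condition on $\lambda$. The matrix $\Sigma$ is similar to $(HC)^2$, so the discriminant of its characteristic polynomial is a polynomial in $U$. Choose $U$ to diagonalize $H$, matching the eigenvalues of $H$ in order of increasing magnitude with the $\lambda_i$ in increasing order. Then $HC$ has eigenvalues of strictly increasing magnitude, and the discriminant is nonzero. Negating a column of $U$ gives such a point in the other component of the orthogonal group. By analyticity, the zero set has Haar measure zero.

Thus $K=\sum_ik_iv_iv_i^T$, where the vectors $v_i$ and the numbers $\sigma_i=|k_i|\ge a/(2\kappa)$ are observable. Define

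$$\mathcal Q(X)=C^{-1/2}\Big(\sum_i\sigma_i\operatorname{sgn}\big(v_i^TC^{1/2}XC^{1/2}v_i\big)v_iv_i^T\Big)C^{-1/2}.$$

Let $X=H+E+E'$ with $\|E\|\le\eta:=a/(8b\kappa)$. The matrix $E$ changes the argument of the $i$th sign by at most $2b\eta\le\sigma_i/2$. That sign can therefore be wrong only if $e_i:=v_i^TC^{1/2}E'C^{1/2}v_i$ satisfies $|e_i|\ge\sigma_i/2$.

A wrong sign changes the corresponding eigenvalue by at most $2\sigma_i\le4|e_i|$. Moreover, $\sum_ie_i^2\le4b^2\|E'\|_F^2$ and $\|C^{-1}\|\le2/a$. Hence (11) holds with $H^\sharp=H$ and $\Lambda=16b/a$.

Apply Proposition 3 with $\epsilon$ small enough for Lemma 1 with $\zeta=0$. Algorithm 2 then returns $H$, with the global sign determined by $H_0$. ∎

### E. Proof of Theorem 3

**Constants and estimator.** Let $D=\sum_{l<L}d^l$. Each row of $S^l$ has integer entries and Euclidean norm at most $d^l$. Hence $H$ has at most $D^2$ nonzero entries per row, and its entries take at most $n_1=(2D+1)^L$ distinct values.

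Put $\Theta=8(1+c_1)D^2$, and choose $\eta_0\in(0,1/4]$ so small that

$$\Theta^{n_1+1}\eta_0<\tfrac12,\qquad D^2\Theta^{n_1}\eta_0\le\epsilon_0,\qquad(L+1)!\,D^L\Theta^{n_1}\eta_0<1. \tag{19}$$

Next choose an integer $n$, and then $\epsilon\in(0,1/8]$, such that

$$(2c_1+2)\big(n^L\epsilon+D/n\big)\le\eta_0. \tag{20}$$

Apply Proposition 3 with this $\epsilon$. For each $q=1,\ldots,n^L$, run Algorithm 2 with $\mathcal Q$ equal to entrywise rounding to $q^{-1}\mathbb Z$. Return the first output $X$ that passes the test

$$\|\mathcal RX-X\|+\|X-H_0\|_F/\sqrt N\le\eta_0/q. \tag{21}$$

**Some output passes.** By Dirichlet's simultaneous approximation theorem, there are $q\le n^L$ and integers $p_l$ with $|qh_l-p_l|\le1/n$ for all $l$. The matrix $H^\sharp=\sum_l(p_l/q)S^l$ has entries in $q^{-1}\mathbb Z$ and satisfies $\|H^\sharp-H\|\le\zeta:=D/(nq)$.

Condition (11) holds with $\eta=1/(4q)$ and $\Lambda=4$. Indeed, an entry is rounded incorrectly only if $|E_{ij}+E'_{ij}|\ge1/(2q)$. In that case $|E'_{ij}|\ge|E_{ij}|$, and the error after rounding is at most $2|E_{ij}+E'_{ij}|\le4|E'_{ij}|$.

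By (20), $(2c_1+2)(\epsilon+\zeta)\le\eta_0/q\le\eta$. Lemma 1 shows that the output for this $q$ is $H^\sharp$. It passes (21), whose left side is at most $2\epsilon+(c_1+2)\zeta\le\eta_0/q$.

**Every output that passes is correct.** Suppose that $X$ passes for some $q$. Put $\Delta=X-H$ and $t_0=\eta_0/q$, noting that $t_0\ge\epsilon$. By (21) and Proposition 3, $\|\Delta\|_F\le2t_0\sqrt N$ and $\|\mathcal R\Delta-\Delta\|\le2t_0$. Consequently,

$$\|\Delta-\mathcal E\Delta\|\le(2+2c_1)t_0. \tag{22}$$

If $|\Delta_{ij}|<1/(2q)$, then $X_{ij}$ is the point of $q^{-1}\mathbb Z$ nearest to $H_{ij}$. Such entries of $\Delta$ therefore take at most $n_1$ values, and they vanish wherever $H_{ij}=0$. By (19) and the pigeonhole principle, there is $t=\Theta^it_0$ with $0\le i\le n_1$ such that no entry of $\Delta$ has magnitude in $(t,\Theta t]$.

Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ contains the entries of magnitude at most $t$. Then $\|\Delta'\|\le D^2t$. Proposition 3 implies $\|\mathcal EY\|\le2c_1\|Y\|$ for all $Y$, so (22) gives

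$$\|\Delta''-\mathcal E\Delta''\|\le(2+2c_1)t+(1+2c_1)D^2t\le\Theta t/2 .$$

Every nonzero entry of $\Delta''$ exceeds $\Theta t$ in magnitude. Hence $|(\mathcal E\Delta'')_{ij}|\ge|\Delta''_{ij}|/2$ for all $i,j$, and

$$\tfrac12\|\Delta''\|_F\le\|\mathcal E\Delta''\|_F\le\epsilon\|\Delta''\|_F .$$

This forces $\Delta''=0$. It follows from (19) that $\|X-H\|\le D^2t\le\epsilon_0$. Moreover, every entry of $q\Delta$ has magnitude at most $\Theta^{n_1}\eta_0$.

Finally, select from $I,S,\ldots,S^{L-1}$ a basis of their span, of size $L'\le L$. Form the integer matrix whose columns are the vectorized basis elements, followed by $\operatorname{vec}(qX)$.

Its minors of order $L'+1$ are integers. They are unchanged when the last column is replaced by $\operatorname{vec}(q\Delta)$, because $H$ lies in the span. By the last inequality in (19), they have magnitude less than one, so they all vanish. Thus $X$ lies in the span. ∎

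### F. Proof of Proposition 1

a) For large $N$, at least half of all symmetric matrices $B$ with entries $\pm1$ satisfy $\|B\|\le3\sqrt N$ [18]. By Hoeffding's inequality, the proportion of such sign matrices that differ from a given one in fewer than $N^2/4$ entries is at most $e^{-cN^2}$. Greedy selection therefore gives $e^{cN^2}$ matrices of norm at most $3\sqrt N$, any two of which differ in at least $N^2/4$ entries.

The corresponding filters $H=\frac12I+B/(12\sqrt N)$ have spectra in $[1/4,3/4]$. Any two are at Frobenius distance at least $\sqrt N/12$, even up to sign. An estimate satisfying (4) with $\epsilon=1/20$ has error less than $\sqrt N/24$, so it identifies the filter within this family.

Condition on $C$ with spectrum in $\mathcal I$. All output covariances then have spectra in $[a/32,2b]$. The Kullback–Leibler divergence between any two laws of the $P$ signals is thus at most $cPN$. For small $c_0$, Fano's inequality bounds the average conditional error probability below by $3/4$. Averaging over $C$ proves the claim.

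b) Let $H$ be Haar orthogonal and independent of $(U,\lambda)$. Put

$$H'=HU\operatorname{diag}(1,-1,1,-1,\ldots)U^T .$$

The pairs $(C,H)$ and $(C,H')$ have the same law, and $HCH^T=H'CH'^T$. Also, $\min_\pm\|H\pm H'\|_F^2\ge2N-2\ge N$.

Any estimate is therefore at distance at least $\sqrt N/2$, up to sign, from one of $H$ and $H'$. Its failure probability averaged over $H$ is at least $1/2$, so the same bound holds for some fixed $H$. ∎
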